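\documentclass[11pt]{article}
\usepackage[a4paper, margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{\textbf{A sharp threshold for improper solutions in high-dimensional norm-constrained probabilistic partial least squares regression with randomly missing values}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far the norm constraint, which gives all variables the same communality, protects probabilistic partial least squares (PLS) regression from improper solutions when the data are incomplete.
We suppose that each entry of the explanatory variables is missing independently with a fixed probability $\rho$, and that the number of explanatory variables grows faster than $\sqrt{N}$ but subexponentially in the sample size $N$.
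We prove that the number of latent dimensions then has the sharp threshold $\sqrt{(1-\rho)N/\rho}$.
With probability tending to one over the missing pattern, the maximum likelihood estimate exists and is proper for almost all data at any fixed factor below the threshold, while the likelihood is unbounded for all data at any fixed factor above it.
When the shared latent space has one dimension for each of a fixed number of objective variables, no prespecified constraint on the communalities that admits the noiseless limit has an asymptotically larger threshold.
For comparison, with polynomially many variables, the unconstrained likelihood is already unbounded with a number of latent dimensions of order $\log N$.
\end{abstract}

\section{Introduction}
Partial least squares (PLS) regression predicts objective variables through a small number of latent variables, and it is typically applied when the explanatory variables are numerous.
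Its probabilistic versions are fitted by maximum likelihood.
Some of them assume isotropic noise in each block of variables~\cite{Bouhaddani2018,Hu2026}, while the version of Ref.~\cite{Zheng2016} gives each variable its own unique variance.
The latter inherits from factor analysis the problem of improper solutions, in which an estimated unique variance goes to zero.

To remove this problem, Arai~\cite{Arai2025} imposed the norm constraint of Ref.~\cite{Arai2022}, which requires the rows of the scaled loading matrix to have a common norm, and proved an identifiability theorem under this constraint.
That study recommends the model over classical PLS regression because it is identifiable and accepts missing values, and suggests genome-wide association studies as an application.
The evidence concerning missing values is an experiment in which 20 percent of the entries of seven explanatory variables were deleted at random.
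It was left open whether the constraint still excludes improper solutions when many explanatory variables have missing entries.

Previous existence results do not answer this question.
For complete data, Robertson and Symons~\cite{Robertson2007} characterized the boundedness of the likelihood of factor analysis; for almost all samples of size $N$, their condition allows $N-2$ factors.
Sterzinger, Kosmidis and Moustaki~\cite{Sterzinger2025} proved that suitable penalties exclude improper solutions when the sample covariance matrix has full rank.
Maximum likelihood factor analysis with missing values goes back to Finkbeiner~\cite{Finkbeiner1979}.
A phase transition caused by missing values has recently been found for spectral PLS~\cite{Gjolbye2026}, but it concerns the recovery of a planted direction rather than the existence of an estimate.

In this paper, we find the asymptotic limit of the protection given by the norm constraint.
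Let the entries of the $p_x$ explanatory variables be missing independently at a fixed rate $\rho$, where $p_x/\sqrt{N}\to\infty$ and $\log p_x=o(N)$.
We show that the protection lasts up to $(1+o(1))\sqrt{(1-\rho)N/\rho}$ latent dimensions and no further.
At a missing rate of 20 percent, the threshold is $2\sqrt{N}$.
We also show that a different choice of communalities cannot improve this threshold, provided that the choice is made in advance, the noiseless limit is retained, and the shared latent dimension equals the fixed number of objective variables.

Sec.~\ref{sec:result} defines the model and states the theorems.
Sec.~\ref{sec:example} illustrates the mechanism with a small example, and Sec.~\ref{sec:conclusion} discusses the scope of the results.
The theorems and propositions are proved in the appendices.

\section{Statement of the result} \label{sec:result}
We use the model of Refs.~\cite{Zheng2016,Arai2025}.
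There are $p_x$ explanatory variables $\mathbf{x}$, $p_y$ objective variables $\mathbf{y}$, $p_u\ge1$ shared latent variables, and $p_v$ unshared latent variables.
We put $p=p_x+p_y$ and $q=p_u+p_v$.
The vector $[\mathbf{x};\mathbf{y}]$ is normal with mean $\bm{\mu}$ and covariance matrix
\begin{align}
\Sigma=\Psi+WW^T,\qquad
W=\begin{bmatrix}W_{xu}&W_{xv}\\ W_{yu}&0\end{bmatrix},\qquad
\Psi=\mathrm{diag}(\psi_1,\dots,\psi_p),\quad \psi_i>0.
\end{align}
The $i$-th row $\mathbf{w}_i$ of $W$ defines the communality $h_i^2$ and the scaled row norm $c_i$ by
\begin{align}
h_i^2=\frac{\|\mathbf{w}_i\|^2}{\Sigma_{ii}},\qquad
c_i^2=\frac{\|\mathbf{w}_i\|^2}{\psi_i}=\frac{h_i^2}{1-h_i^2}.
\end{align}
A \emph{communality constraint} requires $(h_1,\dots,h_p)$ to lie in a given set $\mathcal{C}\subset[0,1)^p$.
The \emph{norm constraint} is the case $h_1=\dots=h_p=h$, or equivalently $c_1=\dots=c_p=c$.
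Following the terminology of Ref.~\cite{Arai2025} for the noiseless limit $h\to1$, we say that $\mathcal{C}$ \emph{admits the classical limit} if its closure contains $(1,\dots,1)$.

Let $O_n$ be the set of variables observed at the $n$-th data point, and let $\bm{\xi}_n\in\R^{O_n}$ be their values.
We call $(O_1,\dots,O_N)$ the pattern and $(\bm{\xi}_1,\dots,\bm{\xi}_N)$ the data, and we write $N_o=\sum_n|O_n|$.
The likelihood is proportional to $e^{-F/2}$, where
\begin{align}
F=\sum_{n=1}^N\log\det\Sigma_{O_nO_n}+Q,\qquad
Q=\sum_{n=1}^N(\bm{\xi}_n-\bm{\mu}_{O_n})^T(\Sigma_{O_nO_n})^{-1}(\bm{\xi}_n-\bm{\mu}_{O_n}).
\end{align}
We call the likelihood \emph{proper} if every set $\{F\le F_0\}$ of admissible parameters $(\bm{\mu},W,\Psi)$ is compact.
In that case the maximum likelihood estimate exists, and no unique variance approaches zero along a maximizing sequence.

In the \emph{random pattern}, the objective variables are always observed, and each entry of the explanatory variables is observed independently with probability $\theta=1-\rho$.
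We fix $\rho,\epsilon\in(0,1)$ and let $N\to\infty$ with
\begin{align}
\log N=o(p_x),\qquad \log p_x=o(N). \label{eq:regime}
\end{align}
All dimensions may depend on $N$.
``With high probability'' means with probability tending to one over the pattern, and ``almost all data'' refers to Lebesgue measure.
The data need not come from the model.

\subsection{Improper solutions}
The critical number of latent dimensions is
\begin{align}
q_*=\min\left\{\sqrt{\theta N/\rho},\ \theta p_x\right\}.
\end{align}

\begin{theorem} \label{thm:proper}
Consider the random pattern under Eq.~(\ref{eq:regime}).
If $p_u+p_v\le(1-\epsilon)q_*$, then with high probability the likelihood under the norm constraint is proper for almost all data.
\end{theorem}

\begin{theorem} \label{thm:improper}
Consider the random pattern under Eq.~(\ref{eq:regime}), and assume one of the following.
\begin{enumerate}
\item[(i)] An arbitrary communality constraint is imposed that admits the classical limit and does not depend on the pattern or the data, $p_u=p_y$, and $p_v\ge(1+\epsilon)q_*$.
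\item[(ii)] The norm constraint is imposed, $p_x\ge(1+\epsilon)\sqrt{N/(\theta\rho)}$, and $p_u+p_v\ge(1+\epsilon)q_*$.
\end{enumerate}
Then with high probability, for all data, the likelihood tends to infinity along a sequence of admissible parameters in which some unique variances tend to zero.
\end{theorem}

Appendix~\ref{sec:proper} proves Theorem~\ref{thm:proper}, and Appendices~\ref{sec:completion} and~\ref{sec:improper} prove Theorem~\ref{thm:improper}.
Case (ii) shows that Theorem~\ref{thm:proper} is sharp for every division of the latent space when $p_x/\sqrt{N}\to\infty$.
Case (i) shows that the norm constraint is asymptotically optimal in its class when $p_u=p_y$ is fixed.
This includes a single objective variable with one shared latent dimension.

The value $\sqrt{\theta N/\rho}$ can be anticipated by an informal count.
Select $a$ explanatory variables.
Each data point observes about $\theta a$ of them, so a subspace of dimension $r$ slightly above $\theta a$ fits most data points automatically.
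This subspace has $r(a-r)\simeq\rho r^2/\theta$ free parameters, which can be used to satisfy that many linear relations at the remaining data points.
As $c\to\infty$, each relation lowers $F$ by $\log c^2$.
The norm constraint forces the unselected variables to have $h\to1$ as well.
They can do so by loading heavily on one further latent variable, which raises $F$ by $N\log c^2$.
The gain exceeds the cost when $\rho r^2/\theta>N$.
The proofs show that real solutions attain this count, and that no other degeneration does asymptotically better.

\subsection{Identifiability}
Besides the norm constraint, the identifiability theorem of Ref.~\cite{Arai2025} assumes $q<p$, $p_u\le p_y$, and $p_v\le p_x$.
It also requires the blocks $\hat W_{yu}$ and $\hat W_{xv}$ of $\hat W=\mathrm{diag}(\Sigma)^{-1/2}W$ to have distinct nonzero singular values, and it fixes the rotations and signs of the latent spaces.
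These requirements do not restore boundedness in Theorem~\ref{thm:improper}.

To see this, fix $h>0$ and $\mathrm{diag}(\Sigma)$, so that the rows of $\hat W$ range over spheres.
For each block, the requirement is the nonvanishing of a polynomial.
It is met for $\hat W_{xv}$ by taking the $i$-th explanatory row, for $i\le p_v$, in the plane of the first shared and the $i$-th unshared axis, at distinct acute angles, and the other explanatory rows along the first shared axis.
It is met for $\hat W_{yu}$ at some point by the Schur--Horn theorem, since a constant diagonal is majorized by every spectrum with the same sum.
A product of spheres of positive dimension is a connected analytic manifold, so the requirements hold on a dense set; for $p_u=1$ the requirement on $\hat W_{yu}$ is automatic.
Since $F$ is continuous and invariant under the rotations and sign changes, its infimum is unchanged.

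\subsection{Comparison with weaker and stronger constraints}
Two simpler results put the threshold in context.
The first is an analogue for missing values of the criterion of Ref.~\cite{Robertson2007}.
It shows that the threshold without any constraint is only logarithmic.

\begin{proposition} \label{prop:free}
Consider the random pattern under Eq.~(\ref{eq:regime}), with $p\le N^{O(1)}$ and no constraint, and put $q_0=\log N/\log(1/\theta)$.
With high probability, the likelihood is bounded for almost all data if $q\le(1-\epsilon)q_0$, and unbounded for all data if $q\ge(1+\epsilon)q_0$.
\end{proposition}

The second shows that the square-root threshold is due to the freedom of the fitted variances $\Sigma_{ii}$.

\begin{proposition} \label{prop:cap}
Let $q\le p$, and consider any pattern in which every variable is observed at least twice and $N_o>q(N+p-q)+p+2$.
For almost all data and every $\sigma^2>0$, the likelihood is proper under the norm constraint together with $\max_i\Sigma_{ii}\le\sigma^2$.
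\end{proposition}

For the random pattern, Proposition~\ref{prop:cap} applies with high probability when $q\le(1-\epsilon)\theta Np/(N+p)$.
Both propositions are proved in Appendix~\ref{sec:others}.

\section{Validation by an explicit example} \label{sec:example}
The mechanism of Theorem~\ref{thm:improper} can be checked by hand for a designed pattern.
Take $p_y=3$ and $(p_u,p_v)=(3,5)$, as selected in Ref.~\cite{Arai2025}, but let $N=20$ and $p_x\ge10$.
With complete data the likelihood is bounded for almost all data, since $N\ge q+2$.
Let $A$ consist of ten explanatory variables.
Keep the first eight data points complete, and delete any three entries in $A$ from each of the other twelve.

Let $\bm{\mu}_A$ be the first data point restricted to $A$.
Let the columns of the $10\times7$ matrix $G$ be the differences between the next seven data points and the first, also restricted to $A$.
For almost all data, every $7\times7$ minor of $G$ is nonzero.
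Hence all twenty data points agree with vectors $\bm{\mu}_A+G\mathbf{z}_n$ on their observed entries in $A$.
Writing $\mathbf{g}_i$ for the rows of $G$, we set
\begin{align}
\mathbf{w}_i=(0,\mathbf{g}_i),\quad \psi_i=\|\mathbf{g}_i\|^2/c^2\quad(i\in A),\qquad
\mathbf{w}_i=(c,\bm{0}),\quad \psi_i=1,\quad\mu_i=0\quad(i\notin A).
\end{align}
The first latent coordinate is shared, so $W$ has the required block form, and the norm constraint holds.

As $c\to\infty$, the term $Q$ stays bounded.
The variables outside $A$ contribute $\log c^2+O(1)$ to $F$ at each data point.
The variables in $A$ contribute $-3\log c^2+O(1)$ at each complete data point and $O(1)$ at the others.
Therefore
\begin{align}
F=(20-8\times3)\log c^2+O(1),
\end{align}
and the likelihood grows like $c^4$.
Thus 36 missing entries suffice, however large $p_x$ is.

\section{Conclusion} \label{sec:conclusion}
We studied the norm constraint when explanatory entries are missing independently at a fixed rate $\rho$.
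If the number of variables is polynomial in $N$ and $p_x/\sqrt{N}\to\infty$, the constraint raises the largest latent dimension with a bounded likelihood from order $\log N$ to $(1+o(1))\sqrt{(1-\rho)N/\rho}$.
For fixed $p_u=p_y$, no prespecified communality constraint that admits the classical limit does asymptotically better.
Adding an upper bound on the fitted variances gives properness for latent dimensions of order $\min(N,p)$.

The theorems are asymptotic, and they do not apply to the experiment with seven explanatory variables in Ref.~\cite{Arai2025}.
They also concern the global maximum only.
Proper local maxima may exist above the threshold, and we have not determined whether a numerical optimizer finds them.

\appendix

\section{Proof of the properness below the threshold} \label{sec:proper}
This appendix proves Theorem~\ref{thm:proper}.
For a set $J$ of variables and a positive definite $J\times J$ matrix $\Gamma$, let $\Gamma^\oplus$ be the block diagonal matrix whose $n$-th block is the principal submatrix of $\Gamma$ on $O_n\cap J$.
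Let $\bm{\xi}_J$ be the stacked observed values of the variables in $J$, and stack a mean vector into $\bm{\mu}^\oplus$ in the same way.
We put
\begin{align}
Q(\bm{\mu},\Gamma)=(\bm{\xi}_J-\bm{\mu}^\oplus)^T(\Gamma^\oplus)^{-1}(\bm{\xi}_J-\bm{\mu}^\oplus).
\end{align}
This form does not increase when variables are dropped or when $\Gamma$ is enlarged in the semidefinite order $\preceq$.
Under the norm constraint we write $t=\log(1+c^2)$, so that $\psi_i=e^{-t}\Sigma_{ii}$.

The first lemma reduces properness to a bound on $t$.

\begin{lemma} \label{lem:apriori}
Fix a pattern and data in which every variable takes two distinct observed values.
On the set $\{F\le F_0\}$ under the norm constraint, $Q$, $1/\Sigma_{ii}$, and $\log\Sigma_{ii}$ are at most a constant times $1+t$.
If $t$ is bounded on this set, the set is compact.
\end{lemma}
\begin{proof}[\textbf{\upshape Proof:}]
There is $\beta>0$, depending only on the data, such that
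\begin{align}
Q\,\Sigma_{ii}\ge\sum_{n:\,i\in O_n}(\xi_{ni}-\mu_i)^2\ge\beta. \label{eq:marginal}
\end{align}
Hence $\Sigma\succeq\Psi\succeq\beta e^{-t}Q^{-1}I$ and $F_0\ge Q-N_o\{t+\log(Q/\beta)\}$.
This bounds $Q$, and Eq.~(\ref{eq:marginal}) then bounds $1/\Sigma_{ii}$.
The largest eigenvalue of $\Sigma^\oplus$ is at least $\Sigma_{ii}$, so $F_0\ge\log\Sigma_{ii}-(N_o-1)\{t+\log(Q/\beta)\}$, which bounds $\log\Sigma_{ii}$.
If $t$ is bounded, then $W$, $\Psi$, and $\Psi^{-1}$ are bounded, and so is $\bm{\mu}$ by Eq.~(\ref{eq:marginal}).
Compactness follows from the continuity of $F$.
\end{proof}

The second lemma says that a family with $D$ parameters cannot fit generic data closely in more than $D$ directions.
Dimension counts of this kind are familiar from matrix completion~\cite{Kiraly2015,Bernstein2020}.

\begin{lemma} \label{lem:dimension}
Let $\mathcal{G}$ be a semialgebraic set of pairs $(\bm{\mu},\Gamma)$ on $J$, of dimension at most $D$, and suppose that $\Gamma^\oplus$ has more than $D$ rows.
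Let $\lambda(\Gamma)$ be the $(D+1)$-th smallest eigenvalue of $\Gamma^\oplus$.
Then $\inf_{\mathcal{G}}\lambda(\Gamma)Q(\bm{\mu},\Gamma)>0$ for almost all data.
\end{lemma}
\begin{proof}[\textbf{\upshape Proof:}]
We use the following facts about semialgebraic sets~\cite[Chapters 4 and 6]{Dries1998}.
Images and closures do not increase dimension, the dimensions of a base and of equidimensional fibers add, and a family of nonempty sets has a semialgebraic selection.

Select semialgebraically a matrix $U(\Gamma)$ of orthonormal eigenvectors for the $D+1$ smallest eigenvalues of $\Gamma^\oplus$.
Let $Z$ be the union over $\mathcal{G}$ of the affine spaces $\{\bm{\zeta}:U(\Gamma)^T(\bm{\zeta}-\bm{\mu}^\oplus)=\bm{0}\}$.
Each has codimension $D+1$, so the closure of $Z$ has positive codimension and measure zero.
For $\bm{\xi}_J$ outside this closure,
\begin{align*}
0<\mathrm{dist}(\bm{\xi}_J,Z)^2\le\|U(\Gamma)^T(\bm{\xi}_J-\bm{\mu}^\oplus)\|^2\le\lambda(\Gamma)Q(\bm{\mu},\Gamma),
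\end{align*}
which proves the lemma.
\end{proof}

We now fix the constants and the pattern.
Put $C=1/(\theta\rho)$ and $k=\lceil2(C+1)/\theta\rceil$, and choose an integer $b$ with $\rho^b\le\epsilon/4$.
Put $\theta'=\theta-\sqrt{(\log p_x)/N}$, which tends to $\theta$.
By Hoeffding's inequality and a union bound, the following hold with high probability.
\begin{enumerate}
\item[(P1)] Every variable is observed at least $\theta'N$ times.
\item[(P2)] Every set of $b$ variables meets $O_n$ for at least $(1-\epsilon/2)N$ values of $n$.
\end{enumerate}
Indeed, the failure probabilities are at most $1/p_x$ and $p_x^b\,e^{-\epsilon^2N/8}$.

Fix a large $N$ and such a pattern.
For each set $J$, of size $m$, we use two kinds of families, both with arbitrary mean.
The first contains all positive definite $\Gamma$ and has dimension $m(m+3)/2$.
The second, for each $r\le m$, contains the matrices
\begin{align}
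\Gamma=VV^T+M\Pi+\tau I, \label{eq:family}
\end{align}
where $V$ is $m\times k$, $\Pi$ is an orthogonal projector of rank $r$, and $M,\tau>0$.
Its dimension is at most
\begin{align}
D=r(m-r)+(k+1)m+2. \label{eq:D}
\end{align}
There are finitely many families, so almost all data satisfy Lemma~\ref{lem:apriori} and all instances of Lemma~\ref{lem:dimension}.
Fix such data, and suppose that $F\le F_0$ along a sequence of parameters with $t\to\infty$.
We derive a contradiction in three steps.

\paragraph{Step 1: the relevant variables.}
Define the \emph{order} of a positive quantity $\lambda$ as the limit of $(\log\lambda)/t$ along the sequence, with $N$ fixed.
By Lemma~\ref{lem:apriori}, we have $Q=O(t)$.
The same lemma allows us to pass to a subsequence on which every $\psi_i$, and every eigenvalue of every principal submatrix of $\Sigma$, has a finite order of at least $-1$.
Each $\Sigma_{ii}$ has nonnegative order.

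Let $A$ be the set of $i$ for which $\psi_i$ has negative order.
Let $B$ consist of $b$ variables outside $A$, or of all of them if there are fewer, and put $J=A\cup B$ and $m=|J|$.
Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\Sigma_{JJ}$, with orthonormal eigenvectors $\mathbf{e}_j$, and put $\lambda_j=0$ for $j>m$.
Let $r\ge1$ be the number of eigenvalues of nonnegative order.
Subtracting the unique variances on $A$ from $\Sigma_{JJ}$ leaves a matrix of rank at most $q+b$, so $r\le q+b$.

\paragraph{Step 2: small eigenvalues.}
In Eq.~(\ref{eq:family}), take
\begin{align}
VV^T=\sum_{j\le\min(k,m)}\lambda_j\mathbf{e}_j\mathbf{e}_j^T,\quad
\Pi=\sum_{j\le r}\mathbf{e}_j\mathbf{e}_j^T,\quad
M=\max(1,\lambda_{k+1}),\quad
\tau=\lambda_{r+1}+e^{-t}.
\end{align}
Then $\tau$ has negative order, $M$ has some order $\omega\ge0$, and
\begin{align}
\Sigma_{JJ}\preceq\Gamma\preceq(1+M/\lambda_r)\Sigma_{JJ}+\tau I. \label{eq:sandwich}
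\end{align}
The left inequality gives $Q(\bm{\mu}_J,\Gamma)\le Q=O(t)$.
By Lemma~\ref{lem:dimension}, at most $D$ eigenvalues of $\Gamma^\oplus$ are exponentially small in $t$.

Since $\Gamma-\tau I$ has rank at most $r+k$, (P1) shows that at least $\theta'Nm-N(r+k)$ eigenvalues of $\Gamma^\oplus$ equal $\tau$.
Hence $\theta'Nm-N(r+k)\le D\le(r+k+3)m$.
Since $r\le\sqrt{\theta N/\rho}+b$, this yields
\begin{align}
m\le(1+\delta_N)(r+k)/\theta,
\end{align}
where $\delta_N\to0$ as $N\to\infty$, uniformly in the pattern, the data, and the sequence.
We have $r\le(1-\epsilon)q_*+b$ and $q_*\to\infty$, so Eq.~(\ref{eq:D}) gives $D\le(1-\epsilon)^2\rho q_*^2/\theta+o(N)$.
Thus, for large $N$,
\begin{align}
m<p_x,\qquad m(m+3)/2\le CN,\qquad D\le(1-\epsilon)N. \label{eq:counts}
\end{align}
In particular, $J$ does not contain all variables, so $|B|=b$.

Now consider $\Sigma_{JJ}^\oplus$.
By Lemma~\ref{lem:dimension} for the first family, at most $CN$ of its eigenvalues have negative order.
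The factor $1+M/\lambda_r$ has order at most $\omega$.
By the right inequality of Eq.~(\ref{eq:sandwich}), each eigenvalue of $\Sigma_{JJ}^\oplus$ of order below $-\omega$ therefore makes the corresponding eigenvalue of $\Gamma^\oplus$ exponentially small.
There are at most $D$ such eigenvalues, and their orders are at least $-1$.
Consequently,
\begin{align}
\text{sum of the negative orders}\ \ge\ -\omega CN-(1-\epsilon)N. \label{eq:negative}
\end{align}

\paragraph{Step 3: large eigenvalues.}
For $i\in B$, the norm constraint implies that $\Sigma_{ii}=e^t\psi_i$ has order at least one.
By (P2), at least $(1-\epsilon/2)N$ blocks of $\Sigma_{JJ}^\oplus$ have a largest eigenvalue of order at least one.

If $\omega>0$, there are further large eigenvalues.
In this case $m>k$.
By the Cauchy--Binet formula, some set $L$ of $k+1$ rows of $[\mathbf{e}_1,\dots,\mathbf{e}_{k+1}]$ has squared determinant at least $\binom{m}{k+1}^{-1}$.
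We may take $L$ constant along a subsequence.
The singular values of this submatrix are at most one, so $\Sigma_{LL}\succeq\lambda_{k+1}\binom{m}{k+1}^{-1}I$.
By interlacing, the $n$-th block has at least $|O_n\cap L|$ eigenvalues of order at least $\omega$.
After the largest eigenvalue of each block is set aside, (P1) leaves at least $\{(k+1)\theta'-1\}N\ge CN$ of them.
Whether or not $\omega>0$, we obtain
\begin{align}
\text{sum of the positive orders}\ \ge\ (1-\epsilon/2)N+\omega CN. \label{eq:positive}
\end{align}

By Eqs.~(\ref{eq:negative}) and (\ref{eq:positive}), $\det\Sigma_{JJ}^\oplus$ has order at least $\epsilon N/2$.
The conditional covariance matrix of the variables in $O_n\setminus J$ given those in $O_n\cap J$ dominates the corresponding block of $\Psi$, whose diagonal entries have nonnegative order.
Hence $\det\Sigma^\oplus$ also has order at least $\epsilon N/2$, and $F\to\infty$.
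This contradiction and Lemma~\ref{lem:apriori} establish Theorem~\ref{thm:proper}.

\section{Proof of a completion property of the random pattern} \label{sec:completion}
Theorem~\ref{thm:improper} requires a real low-rank matrix that matches the observed entries exactly.
Parameter counting alone does not provide one, since real data can need more than the generic complex rank~\cite{Bernstein2020}.
The general upper bound in that reference loses a factor of two in the rank.
Here the loss of any fixed factor would make the rank exceed the number of selected variables observed at every data point.
We therefore prove the following proposition, where $(x)_+=\max(x,0)$.

\begin{proposition} \label{prop:completion}
Fix $\gamma>0$ and put $a=\lceil(1+\gamma)\sqrt{N/(\theta\rho)}\rceil$.
Let $A_1,\dots,A_N$ be independent subsets of $\{1,\dots,a\}$, each containing every element independently with probability $\theta$.
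There is an integer $r=(\theta+o(1))a$ such that, with high probability,
\begin{enumerate}
\item[(a)] $\sum_n(|A_n|-r)_+>N$, and
\item[(b)] every family of vectors in $\R^{A_1},\dots,\R^{A_N}$ has the form $(G\mathbf{z}_1)_{A_1},\dots,(G\mathbf{z}_N)_{A_N}$ for a real $a\times r$ matrix $G$ and real vectors $\mathbf{z}_n$.
\end{enumerate}
\end{proposition}

We will find a zero of the map $(G,\mathbf{z}_1,\dots,\mathbf{z}_N)\mapsto((G\mathbf{z}_n)_{A_n})_n$ at which its differential is onto.
Homogeneity then makes the map itself onto, as in the nilpotent-Jacobian method for sign patterns~\cite{Drew2000}.
The matrix at this zero is sparse and random, in the manner of expander codes~\cite{Sipser1996}.

Choose $\delta\in(0,1)$ and $\eta\in(0,\delta/4)$ such that
\begin{align}
(1-\delta)^3(1+\gamma)^2>1+2\delta,\qquad \rho+2\eta\le\rho^{7/8},
\end{align}
and put $\ell=\lceil a^{0.4}\rceil$.
We begin with the choice of the rank.

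\begin{lemma} \label{lem:rank}
There is $r=(\theta+o(1))a$ such that, with high probability, (a) holds and $r_0=r-\ell$ satisfies $\sum_n(|A_n|-r_0)_+\le(1+2\delta)N$.
\end{lemma}
\begin{proof}[\textbf{\upshape Proof:}]
Let $X=|A_1|$ and $f(j)=\mathrm{E}[(X-j)_+]$, and let $r$ be the largest integer with $f(r)\ge1+\delta$.
Put $\Delta=\sqrt{a\log a}$.
We have $f(\lfloor\theta a\rfloor)\to\infty$ and $\Pr(X\ge\theta a+\Delta)\le a^{-2}$, so $\theta a-1\le r\le\theta a+\Delta$.

In $f(r_0)=\sum_{i\ge1}i\Pr(X=r_0+i)$, the terms with $i>2\Delta$ sum to at most $1/a$.
Within distance $4\Delta$ of $\theta a$, consecutive binomial probabilities have ratio $1+O(\Delta/a)$.
Since $\ell\Delta/a\to0$, shifting the remaining probabilities by $\ell+1$ places gives
\begin{align*}
f(r_0)\le(1+o(1))f(r+1)+o(1)\le1+\delta+o(1).
\end{align*}
Each $(X-j)_+$ has variance at most $a=o(N)$, so Chebyshev's inequality gives both assertions.
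\end{proof}

Next we construct the sparse matrix $H$.
We write $S_j$ for the support of its $j$-th column and $H_R$ for its submatrix with rows in $R$.

\begin{lemma} \label{lem:sparse}
There is a random real $a\times r$ matrix $H$, independent of the sets $A_n$, such that the following hold with probability tending to one.
\begin{enumerate}
\item[(H1)] Any set of at most $(1-\eta)r_0$ rows is linearly independent.
\item[(H2)] For $j\le r_0$, we have $\rho^{|S_j|}\ge a^{-0.9}$, and $S_j$ meets $O(\log^3a)$ of the sets $S_1,\dots,S_{r_0}$.
\item[(H3)] $\rank H_{A_n}\ge\min(|A_n|,r_0)$ for all $n$.
\end{enumerate}
\end{lemma}
\begin{proof}[\textbf{\upshape Proof:}]
Call the first $r_0$ columns sparse, and give the last $\ell$ columns full support.
Choose a constant integer $s_1\ge3$ with $(2e^2/\theta)(1-\eta)^{s_1-3}\le1/2$, and put $s_2=\lceil0.8\log a/\log(1/\rho)\rceil$.
Each row picks $s_1$ sparse columns and each sparse column picks $s_2$ rows, all uniformly and independently.
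The picked positions form the supports of the sparse columns.
We fill all supports with algebraically independent real numbers.
The rank of a submatrix then equals the size of a maximum matching in its support~\cite{Edmonds1967}.

For $m\le(1-\eta)r_0$, the probability that the picks of some $m$ rows lie within some $m$ columns is at most
\begin{align*}
\binom am\binom{r_0}m\Bigl(\frac m{r_0}\Bigr)^{s_1m}
\le\Bigl[\frac{e^2a}{r_0}\Bigl(\frac m{r_0}\Bigr)^{s_1-2}\Bigr]^m
\le\Bigl(\frac m{2r_0}\Bigr)^m.
\end{align*}
The sum over $m$ is $O(1/r_0)$.
Thus, with probability tending to one, every set of at most $(1-\eta)r_0$ rows satisfies Hall's condition with respect to the sparse columns.
This implies (H1).

The number of row picks received by a sparse column is binomial with bounded mean, so its maximum over the columns is $o(\log a)$ with probability tending to one.
The number of column picks received by a row is binomial with mean $O(\log a)$, so its maximum is likewise at most $\log^2a$.
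These bounds imply (H2).

For (H3), choose by a fixed rule a set $R$ of $r_0$ rows that contains $A_n$ or is contained in it.
It suffices to match all but at most $\ell$ rows of $R$ to sparse columns, because the full columns can take the remaining rows.
If this is impossible, the defect form of Hall's theorem gives a set $U$ of $m>\ell$ sparse columns with fewer than $m$ neighbors in $R$.
Some $r_0-m+1$ rows then have all their sparse neighbors among the other $r_0-m$ sparse columns.
On the event used for (H1), this forces $m<\eta r_0+1\le\eta a$.

Fix $U$ with $\ell<m\le\eta a$ and reveal its $s_2m$ picks one by one.
Call a pick fresh if it hits a row of $R$ that no earlier one of these picks has hit.
While there have been at most $m$ fresh picks, the next pick fails to be fresh with probability at most $(a-r_0+m)/a\le\rho+2\eta$.
The probability of at most $m$ fresh picks in total is thus at most $\binom{s_2m}{m}(\rho+2\eta)^{(s_2-1)m}$.
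Summing over $U$ and using $a/m\le a^{0.6}$, we obtain for large $a$ the bound
\begin{align*}
\sum_{m>\ell}\Bigl[\frac{ea}{m}\cdot es_2\cdot\frac{a^{-0.7}}{\rho}\Bigr]^m\le\sum_{m>\ell}2^{-m}=2^{-\ell}.
\end{align*}
Since $N2^{-\ell}\to0$, (H3) follows.
\end{proof}

Put $K=\ker H^T\subset\R^a$, and let $K_n$ be the subspace of vectors in $K$ supported on $A_n$.
The last lemma shows that a fixed subspace of $K$ of sufficiently small dimension is unlikely to meet $K_n$.

\begin{lemma} \label{lem:erasure}
Fix $H$ satisfying (H1) and a subspace $\mathcal{V}\subset K$ with $\dim\mathcal{V}\le(1-\delta)\rho a$.
For large $a$, we have $\Pr(\mathcal{V}\cap K_n\ne\{\bm{0}\})\le e^{-\alpha a}$, where $\alpha>0$ depends only on $\rho$ and $\delta$.
\end{lemma}
\begin{proof}[\textbf{\upshape Proof:}]
By (H1), every nonzero vector of $K$ has at least $d=\lceil(1-2\eta)\theta a\rceil$ nonzero entries.
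We reveal one coordinate at a time whether it is observed, that is, whether it belongs to $A_n$.
Let $\mathcal{V}'$ consist of the vectors of $\mathcal{V}$ that vanish on all coordinates found missing so far.
It always contains $\mathcal{V}\cap K_n$.

While $\mathcal{V}'\ne\{\bm{0}\}$ and fewer than $d$ coordinates have been found observed, some vector of $\mathcal{V}'$ is nonzero at an unrevealed coordinate.
Reveal that coordinate next.
If it is missing, $\dim\mathcal{V}'$ drops by one.
Hence $\mathcal{V}\cap K_n\ne\{\bm{0}\}$ requires $d$ observed outcomes to occur before $\dim\mathcal{V}$ missing outcomes in a sequence of independent trials.
Among the first $\lfloor(1-3\delta/4)a\rfloor$ trials, the expected number of observed outcomes is below $d$, and the expected number of missing outcomes is above $\dim\mathcal{V}$.
Both margins are at least a constant multiple of $a$, so Hoeffding's inequality gives the bound.
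\end{proof}

We can now prove (b).
Condition on a matrix $H$ satisfying (H1) and (H2).
We assign the data points in turn to sparse columns, and let $\mathcal{V}_j$ be the sum of the spaces $K_n$ assigned so far to column $j$.
Call $j$ open if $\dim\mathcal{V}_j\le(1-\delta)\rho a$.
As long as at least $\delta r_0$ columns are open, we assign $n$ to the first open column $j(n)$ satisfying
\begin{align}
S_{j(n)}\cap A_n=\emptyset,\qquad \mathcal{V}_{j(n)}\cap K_n=\{\bm{0}\}. \label{eq:assign}
\end{align}

The set $A_n$ is independent of the earlier steps.
By (H2), at least $a/\log^4a$ open columns have pairwise disjoint supports.
The probability that all of these supports meet $A_n$ is at most $\exp(-a^{0.1}/\log^4a)$.
By Lemma~\ref{lem:erasure}, the probability that the second condition fails for some open column is at most $ae^{-\alpha a}$.
Both bounds are $o(1/N)$.

The procedure could also stop because fewer than $\delta r_0$ columns are open.
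This would imply
\begin{align}
\sum_n\dim K_n\ge(1-\delta)^2r_0\rho a\ge(1-\delta)^3\theta\rho a^2>(1+2\delta)N.
\end{align}
However, (H3) gives $\dim K_n\le(|A_n|-r_0)_+$, so this event has probability tending to zero by Lemmas~\ref{lem:rank} and~\ref{lem:sparse}.
Thus all data points are assigned with probability tending to one.

Take $G=H$, and let $\mathbf{z}_n$ be the $j(n)$-th coordinate vector.
By the first condition of Eq.~(\ref{eq:assign}), $(G\mathbf{z}_n)_{A_n}=\bm{0}$ for all $n$.
The differential at this point is
\begin{align}
(\dot G,\dot{\mathbf{z}}_1,\dots,\dot{\mathbf{z}}_N)\mapsto\bigl((H\dot{\mathbf{z}}_n+\dot G\mathbf{z}_n)_{A_n}\bigr)_n.
\end{align}
Let $(\mathbf{k}_n)_n$ be orthogonal to its image, with each $\mathbf{k}_n$ extended by zero outside $A_n$.
Varying $\dot{\mathbf{z}}_n$ shows that $\mathbf{k}_n\in K_n$.
Varying the $j$-th column of $\dot G$ shows that $\sum_{n:\,j(n)=j}\mathbf{k}_n=\bm{0}$.
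By the second condition of Eq.~(\ref{eq:assign}), the spaces assigned to one column form a direct sum, so all $\mathbf{k}_n$ vanish.

The differential is therefore onto, and the image of the map contains a neighborhood of zero.
The image is also closed under scalar multiplication, so it is the whole space.
Since (b) depends only on the sets $A_n$, Proposition~\ref{prop:completion} follows.

\section{Proof of the unboundedness above the threshold} \label{sec:improper}
To prove Theorem~\ref{thm:improper}, we first convert an exact fit into a bound on $F$.
For a set $A$ of explanatory variables, we write $A_n=O_n\cap A$.

\begin{lemma} \label{lem:gain}
Suppose that $\bm{\xi}_n$ agrees with $\bm{\mu}_A+G\mathbf{z}_n$ on $A_n$ for every $n$, where the rows $\mathbf{g}_i$ of $G$ are nonzero.
Put $\nu=\sum_n(|A_n|-\rank G_{A_n})$.
Give the variables in $A$ the loadings $G$ on latent variables used by no other variable, and put $\psi_i=\|\mathbf{g}_i\|^2/c_i^2$.
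As $c=\min_{i\in A}c_i\to\infty$, their contribution to $F$ is at most $-\nu\log c^2+O(1)$.
\end{lemma}
\begin{proof}[\textbf{\upshape Proof:}]
We have $\Sigma_{A_nA_n}\preceq G_{A_n}G_{A_n}^T+O(c^{-2})I$, which bounds the determinants.
The $n$-th quadratic form is at most $\|\mathbf{z}_n\|^2$, because $G_{A_n}^T(\Sigma_{A_nA_n})^{-1}G_{A_n}\preceq I$.
\end{proof}

For each $N$, fix a sequence in $\mathcal{C}$ tending to $(1,\dots,1)$, so that all $c_i\to\infty$.
Passing to a subsequence, we may assume that the ordering of the $c_i$ is constant.
In case (i), we give each objective variable mean zero, unit variance, and loading $h_i$ on a shared latent variable of its own.
The contribution of $\mathbf{y}$ to $F$ is then constant, and the explanatory variables will use only unshared latent variables.
Let $a$ be as in Proposition~\ref{prop:completion} with $\gamma=\epsilon/3$.

First suppose that $p_x\ge a$, which holds in case (ii) for large $N$.
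Let $A$ consist of the $a$ explanatory variables with the largest $c_i$.
This set does not depend on the pattern, so Proposition~\ref{prop:completion} applies to it.
Choose each $\mu_i$, $i\in A$, different from all observed values of that variable, and apply (b) to the data minus these means.
With high probability every variable is observed, so $G$ has no zero row.
By (a), $\nu>N$.

The remaining variables are the explanatory variables outside $A$ and, in case (ii), the objective variables.
Give them $\mu_i=0$, $\psi_i=1$, and loading $c_i\le c$ on one further latent variable, which we take to be shared in case (ii).
The construction uses $r+1\le(1+\epsilon)q_*$ latent variables, and these are available in both cases.
At each data point, the covariance matrix of the remaining variables dominates $I$ and has determinant at most $1+pc^2$.
Together with Lemma~\ref{lem:gain}, this gives
\begin{align}
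F\le(N-\nu)\log c^2+O(1)\to-\infty.
\end{align}

Next suppose that $p_x<a$, so that we are in case (i) and $\theta p_x\le(1+\epsilon/3)q_*$.
Let $A$ contain all explanatory variables, and put $r=\lceil(1+\epsilon/3)\theta p_x\rceil$.
Then $r\le p_v$ for large $N$, and with high probability $|A_n|\le r$ for all $n$, by Eq.~(\ref{eq:regime}).
Let $S$ consist of the first
\begin{align}
s=\lceil(1+\epsilon)\log N/\log(1/\theta)\rceil \label{eq:s}
\end{align}
explanatory variables in $O_1$.
With high probability they exist and no other $O_n$ contains $S$, since $N\theta^s\to0$.

The hyperplane $\sum_{i\in S}x_i=0$ then projects onto $\R^{A_n}$ for every $n\ge2$.
A generic matrix $G$ with $r$ columns in this hyperplane has no zero row and satisfies $\rank G_{A_n}=|A_n|$ for $n\ge2$, while $\rank G_{A_1}<|A_1|$.
If $\bm{\mu}_A$ agrees with $\bm{\xi}_1$ on $A_1$, all data points are fitted exactly and $\nu\ge1$.
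No variables remain, so Lemma~\ref{lem:gain} gives $F\le-\log c^2+O(1)\to-\infty$.
In both constructions the unique variances on $A$ tend to zero, as Theorem~\ref{thm:improper} asserts.

\section{Proof of the comparison results} \label{sec:others}
\begin{proof}[\textbf{\upshape Proof of Proposition~\ref{prop:free}:}]
If $q\ge(1+\epsilon)q_0$, repeat the last construction of Appendix~\ref{sec:improper} with $A=S$ and $r=s-1\le q$, where $s$ is given by Eq.~(\ref{eq:s}).
Give all other variables zero loadings and fixed means and variances.
Lemma~\ref{lem:gain} yields $F\to-\infty$.

If $q\le(1-\epsilon)q_0$, the number of data points that observe a given set of $q+1$ variables is binomial with mean at least $\theta N^\epsilon$.
There are $e^{O(\log^2N)}$ such sets, so by Chernoff's bound, with high probability each is observed at least $q+2$ times.
For almost all data, these observations lie in no affine hyperplane.
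The Cauchy--Schwarz inequality then gives $\beta>0$, depending only on the data, such that
\begin{align*}
Q\,\mathbf{a}^T\Sigma\mathbf{a}\ge\beta\|\mathbf{a}\|^2
\end{align*}
for every vector $\mathbf{a}$ with at most $q+1$ nonzero entries.

Let $\mathbf{b}$ be a unit eigenvector for the smallest eigenvalue $\lambda$ of $\Sigma$, and choose $j$ with $b_j^2\ge1/p$.
Minimize $\sum_i\sqrt{\psi_i}\,|a_i|$ subject to the $q+1$ equations $W^T\mathbf{a}=W^T\mathbf{b}$ and $a_j=b_j$.
This linear program has a solution with at most $q+1$ nonzero entries.
It satisfies $\mathbf{a}^T\Psi\mathbf{a}\le(\sum_i\sqrt{\psi_i}\,|b_i|)^2\le p\,\mathbf{b}^T\Psi\mathbf{b}$, and hence $\mathbf{a}^T\Sigma\mathbf{a}\le p\lambda$.
Therefore $F\ge N_o\log\lambda+\beta/(p^2\lambda)$, which is bounded below.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Proposition~\ref{prop:cap}:}]
The pairs $(\bm{\mu},M\Pi+\tau I)$, where $\Pi$ is an orthogonal projector of rank $q$ and $M,\tau>0$, form a family of dimension at most $q(p-q)+p+2$.
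This family does not depend on $\sigma^2$.
Suppose that $t\to\infty$ with $F\le F_0$.
Choose $\Pi$ with $\Pi W=W$ and put $\Gamma=p\sigma^2\Pi+\sigma^2e^{-t}I$.
Then $\Gamma\succeq\Sigma$, so $Q(\bm{\mu},\Gamma)=O(t)$ by Lemma~\ref{lem:apriori}.
At least $N_o-Nq>q(p-q)+p+2$ eigenvalues of $\Gamma^\oplus$ equal $\sigma^2e^{-t}$, which contradicts Lemma~\ref{lem:dimension} for almost all data.
Hence $t$ is bounded, and compactness follows as in Lemma~\ref{lem:apriori}.
\end{proof}

\end{document}
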